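# Distortion Minimization for a Gaussian Source with Transmit versus Receive Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over one block of a Rayleigh fading channel with diversity order $L$, and only the receiver knows the channel. Layered broadcast coding performs identically whether the $L$ paths come from transmit antennas or from receive antennas with the array gain removed. We show that the best joint source-channel code, nonlinear and of any block length, does not, and we quantify the difference in two regimes.

Suppose there is one channel use per source symbol, $L\ge3$, and the SNR $P$ is bounded away from zero. Then the relative increase in distortion caused by fading is of order $1/L$ with receive diversity, but of order $\sqrt{\log L/L}$ with transmit diversity. Thus $L$ transmit antennas are worth on the order of $\sqrt{L/\log L}$ receive antennas, and layered coding attains the optimal order for transmit diversity.

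At the same bandwidth ratio, for fixed $L\ge2$ and $P\to0$, the minimum expected distortion with transmit diversity is $1-P+\frac32P^2+o(P^2)$. Antennas beyond the second are therefore useless to this order. We also find this expansion for the bandwidth ratios $1/j$ and $2j/(j+1)$, $j=1,2,\dots$, and for rational ratios of at least 2. For the other rational ratios we give a lower bound.

## I. Introduction

When a source must be delivered within one block of a slowly fading channel, a transmitter without channel state information (CSI) needs a single code that serves every channel realization. Diversity makes this easier by narrowing the distribution of the channel gain. Ng, Gündüz, Goldsmith and Erkip [1] quantify the benefit for layered broadcast coding with successive refinement. They observe that $L$ transmit antennas with isotropic inputs and $L$ normalized receive antennas yield the same distribution of the gain, so that one analysis covers both. In this paper we ask whether the two systems remain interchangeable when the code is unrestricted and, if not, how many receive antennas $L$ transmit antennas are worth.

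The layered scheme is optimized at finite SNR in [1], [2]. It is shown in [3] to achieve the optimal distortion exponent $\min(b,L)$ in both systems, where $b$ is the number of channel uses per source symbol. The exponent thus does not distinguish them. Neither do the outer bounds of [4], [5], which concern a single-antenna channel; for $b=1$, uncoded transmission is optimal on that channel at every SNR [6]. Hybrid digital-analog codes that are optimal for certain pairs of multiple-antenna receivers are given in [7].

The closest earlier results concern linear modulation. Orthogonal designs [8], [9] turn a channel with several transmit antennas into a scalar one, and they are used for analog transmission in [10]. Complex designs of rate one exist only for $L\le2$; upper bounds on the rate are proved in [11], [12]. The information lost by scalar-coded and linear space-time schemes is studied in [13], [14]. These results do not answer our question, because nonlinear codes escape the obstruction. At any one SNR, a digital code meets Shannon's bound for every direction of the channel vector.

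We show that for $b=1$ and $L\ge3$ this escape has a price: a code can approach Shannon's bound only if the receiver is able to decode part of the channel input. The code must then back off from the typical SNR, as a digital code does. This gives Theorem 1, which determines the order of the fading penalty uniformly over SNRs bounded away from zero. Theorem 2 treats fixed $L$ and vanishing SNR. It bounds the second-order term of the distortion, the counterpart of the wideband slope [15], and the bound is exact for an infinite family of bandwidth ratios that includes $b=1$.

The proofs borrow several devices. A noisy copy of the source serves as an auxiliary variable, as in [16], [4], [5]. Conditioning on side information of vanishing rate and resampling from the posterior are familiar from high-dimensional inference; see [17]. Our side information is an approximate common part, in the sense of [18], of the source and the channel output.

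Section II gives the model. Section III evaluates three schemes and states the theorems. Section IV develops properties of single-antenna codes, which Section V applies to three antennas. Section VI completes the proof of Theorem 1, Section VII that of Theorem 2, and Section VIII concludes.

## II. System Model

The source consists of $K$ independent $\mathcal{CN}(0,1)$ symbols, and a fading block has $N=bK$ channel uses, with $b>0$ rational. The encoder maps the source to an $N\times L$ complex matrix $\mathbf X$ of expected total energy at most $NP$. The receiver observes
$$y=\mathbf Xh+z,\qquad h\sim\mathcal{CN}(0,\mathbf I_L),\quad z\sim\mathcal{CN}(0,\mathbf I_N),$$
and knows $h$. The gain $\gamma=\|h\|^2/L$ has the Erlang density
$$f_L(\gamma)=\frac{L^L\gamma^{L-1}e^{-L\gamma}}{(L-1)!},\qquad \mathrm E\gamma=1,\quad \mathrm E\gamma^2=1+\frac1L .$$

Let $\mathcal D_{\rm tx}(L,P)$ be the infimum of the mean squared error per source symbol, averaged over $h$. The infimum is over all $K$ and all measurable encoders and decoders. Let $\mathcal D_{\rm rx}(L,P)$ be the same infimum for the single-antenna channel $y=\sqrt\gamma\,x+z$. This channel results from maximal-ratio combining of $L$ receive antennas, each with mean power gain $1/L$. Let $\mathcal D_{\rm lay}(L,P)$ be the minimum expected distortion of the layered scheme [1], which is achievable in both systems.

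Logarithms are natural. The Euclidean or Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and the trace norm is $\|\cdot\|_*$. The *energy* of a random vector or matrix is $\|T\|_2^2=\mathrm E\|T\|^2$, and $\operatorname{mmse}(T|W)=\|T-\mathrm E[T|W]\|_2^2$.

It suffices to consider *isotropic* codes, for which $\mathrm E[\mathbf X^*\mathbf X]=(NP/L)\mathbf I$. To see this, scale a given code to full power and apply it to $L^2$ source blocks. Multiply the resulting codewords on the right by the $L^2$ shift-and-phase unitary matrices. The concatenation is isotropic, and its distortion is no larger because $h$ is unitarily invariant.

Write $h=\sqrt{L\gamma}\,\theta$, where $\theta$ is uniform on the unit sphere of $\mathbb C^L$ and independent of $\gamma$. Pass to real coordinates, with $k=2K$ and $n=2N$, and rescale. An isotropic code then gives the channel
$$Y=\sqrt{\gamma P}\,X_\theta+Z,\qquad X_\theta=\sum_{l=1}^L\theta_lX_l,\qquad \|X_\theta\|_2^2=n\ \text{ for every }\theta. \tag{1}$$
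Here $S\in\mathbb R^k$ and $Z\in\mathbb R^n$ are standard Gaussian, and each $X_l\in\mathbb C^N\cong\mathbb R^n$ is a function of the source $S$.

## III. Layered and Uncoded Transmission

### A. Receive Diversity

For $b=1$, uncoded transmission is optimal [6], so $\mathcal D_{\rm rx}=\mathrm E[1/(1+\gamma P)]$. Since $\mathrm E\gamma=1$,
$$(1+P)\mathcal D_{\rm rx}-1=\mathrm E\,\frac{P^2(\gamma-1)^2}{(1+P)(1+\gamma P)}. \tag{2}$$
For $L\ge2$ the right side is at most $\mathrm E[(\gamma-1)^2/\gamma]=1/(L-1)$. For every $L$ it is at least $(P/(1+P))^2\,\mathrm E[(\gamma-1)^2;\gamma\le1]$. By the central limit theorem, the last expectation is at least a constant times $1/L$.

### B. Layered Broadcast Coding

Let $b=1$. By [1, Sec. V-D], layers at gains $\gamma_1<\dots<\gamma_M$ achieve the distortions $1/(1+w_i)$, where $0\le w_1\le\dots\le w_M$, whenever
$$\sum_i(1/\gamma_i-1/\gamma_{i+1})\,w_i\le P,\qquad \gamma_{M+1}=\infty .$$
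Approximation by step functions gives $\mathcal D_{\rm lay}\le \mathrm E[1/(1+w(\gamma))]$ for every nondecreasing $w\ge0$ with $\int_0^\infty w(\gamma)\gamma^{-2}d\gamma\le P$.

For an integer $q\ge2$ and $0<\gamma_0\le1$, take
$$w(\gamma)=P\gamma_0(1-1/q)\min\{1,(\gamma/\gamma_0)^q\}.$$
This meets the power constraint with equality. Since $w\le P$, we have $(1+P)/(1+w)\le P/w$, so
$$(1+P)\mathcal D_{\rm lay}\le\frac{1+\gamma_0^q\,\mathrm E\gamma^{-q}}{\gamma_0(1-1/q)}. \tag{3}$$
When $3\le q\le L/3$, we have $\mathrm E\gamma^{-q}=\prod_{i=1}^qL/(L-i)\le e^{q^2/L}$. For large $L$, choose $q=\lceil\sqrt{L\log L}\rceil$ and $\gamma_0=e^{-2q/L}$. Then (3) is $1+O(\sqrt{\log L/L})$, uniformly in $P$. For the finitely many other $L\ge3$, the choice $q=2$, $\gamma_0=1$ makes (3) finite.

### C. Orthogonal Designs

Define
$$\Lambda(b)=\begin{cases}2/b,& b\le1,\\ 2b/(2-b),&1\le b<2,\\ \infty,& b\ge2,\end{cases}\qquad L_*=\min\{L,\Lambda(b)\}.$$
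The number $\Lambda(b)$ equals an even integer $2j$ exactly when $b=1/j$ or $b=2j/(j+1)$. In this subsection only $L_*$ antennas are used, so $\gamma$ has density $f_{L_*}$.

Complex orthogonal designs of rate $(j+1)/(2j)$ exist for up to $2j$ antennas [12]. Hence, if $b=2j/(j+1)$ or $b\ge2$, there is a design of rate at least $1/b$ for $L_*$ antennas. Send the source symbols through it and leave any remaining channel uses idle. The expected distortion is $\mathrm E[1/(1+b\gamma P)]$.

If $b=1/j$, divide the $L_*$ antennas into pairs and at most one single antenna. Each of these at most $j$ groups sends its own $N$ source symbols, by the Alamouti code [8] or uncoded, with power $P/L_*$ per antenna. The real $n\times k$ matrix from source to receiver has orthogonal rows of squared norm $\gamma P$. The expected distortion is therefore $1-b\,\mathrm E[\gamma P/(1+\gamma P)]$.

In both cases,
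$$\mathcal D_{\rm tx}\le1-bP+\max(b,b^2)(1+1/L_*)P^2+O(P^3). \tag{4}$$

### D. Comparison with Arbitrary Codes

For $b=1$ and $L\le2$, the scheme just described gives $\mathcal D_{\rm tx}=\mathcal D_{\rm rx}$. The equality ends there.

**Theorem 1.** *Let $b=1$ and $P_0>0$. There are constants $c,C>0$, depending only on $P_0$, such that for all $P\ge P_0$ and $L\ge3$,*
$$\frac cL\le(1+P)\mathcal D_{\rm rx}-1\le\frac CL,$$
$$(1+P)\mathcal D_{\rm rx}+c\sqrt{\frac{\log L}{L}}\ \le\ (1+P)\mathcal D_{\rm tx}\ \le\ (1+P)\mathcal D_{\rm lay}\ \le\ 1+C\sqrt{\frac{\log L}{L}}. \tag{5}$$
*Consequently, the smallest $L'$ with $\mathcal D_{\rm rx}(L',P)\le\mathcal D_{\rm tx}(L,P)$ is of order $\sqrt{L/\log L}$.*

**Theorem 2.** *Fix $L\ge1$ and a rational $b>0$. As $P\to0$,*
$$\mathcal D_{\rm tx}(L,P)\ge1-bP+\max(b,b^2)\Bigl(1+\frac1{\min\{L,\Lambda(b)\}}\Bigr)P^2+o(P^2). \tag{6}$$
*Equality holds if $b\ge2$, or if $b=1/j$ or $b=2j/(j+1)$ for a positive integer $j$.*

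In view of (2)–(4), it remains to prove the first inequality in (5) and the inequality (6).

## IV. Single-Antenna Codes

Fixing $\theta$ in (1) gives a *single-antenna code*, that is, a function $X\in\mathbb R^n$ of $S$ with energy $n$. We observe it at a variable SNR $s$ through $Y_s=\sqrt sX+Z_s$. Define
$$\hat S_s=\mathrm E[S|Y_s],\qquad u(s)=\|\hat S_s\|_2^2,\qquad D(s)=1-u(s)/k,$$
$$\mu_s=\mathrm E[\hat S_s|S],\qquad v(s)=\|\mu_s\|_2^2,\qquad \nu(s)=u(s)-v(s).$$
Thus $D(s)$ is the distortion, and $\nu(s)$ is the part of the estimate's energy that is due to the channel noise.

A *key* is a random variable $V$ such that $(S,V)$ is independent of the channel noise. Put
$$\Phi_V(s)=\exp\Bigl(\frac2nI(S;Y_s|V)\Bigr),\qquad m_V(s)=\frac1n\operatorname{mmse}(X|Y_s,V),$$
and omit the subscript when there is no key. The power constraint gives $\Phi(s)\le1+s$ and $m(s)\le1/(1+s)$. We use four known facts.

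**(F1)** $\Phi_V(0)=1$ and $\Phi_V'=m_V\Phi_V$, by the I-MMSE relation [19]. Moreover, $\Phi_V$ is concave. Without a key this is Costa's concavity of entropy power [20]; with a key, $\Phi_V$ is a geometric mean of such concave functions.

**(F2)** If $\Xi$ is standard Gaussian and independent of $(T,W)$, and $T$ is square integrable given $W$, then the I-MMSE relation gives
$$\operatorname{mmse}(T|T+\Xi,W)\le2I(T;T+\Xi|W)\le\operatorname{mmse}(T|W).$$

**(F3)** The rate-distortion bound gives $2I(S;W)\ge-k\log(1-e/k)\ge e$, where $e=\|\mathrm E[S|W]\|_2^2$. In particular, $D(s)\ge\Phi(s)^{-b}$ and $u(s)\le n\log\Phi(s)\le ns$.

**(F4)** If a matrix $T$ is a function of $V$ and $\|T\|_{\rm op}\le\tau$, then
$$\|TS\|_2\le\|T\|_2+\tau\sqrt{2I(S;V)}.$$
Indeed, by Talagrand's transportation inequality [21], $S$ can be coupled to a standard Gaussian $\tilde S$ independent of $V$ with $\|S-\tilde S\|_2^2\le2I(S;V)$.

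Asymptotic notation below refers to sequences of codes, whose block lengths may vary arbitrarily.

### A. Noise in the Estimate

The first lemma shows that a receiver which cannot decode $X$ has an estimate that depends substantially on the noise.

**Lemma 1.** *With $m=m(s)$,*
$$-k\log\Bigl(1-\frac{v(s)}k\Bigr)\le n\log\Bigl[(1+s)\Bigl(1-\frac{sm}{2-m}\Bigr)\Bigr].$$

*Proof.* Let $S'$ be a conditionally independent copy of $S$ given $Y_s$, let $X'$ be its codeword, and put $Z'=Y_s-\sqrt sX'$. The pair $(S',Y_s)$ has the law of $(S,Y_s)$. Hence $Z'$ is standard Gaussian and independent of $S'$, and $\mathrm E[S|S']=\mathrm E[\hat S_s|S']$ has energy $v(s)$. By (F3), the left side of the lemma is at most
$$2I(S;S')=2I(S;Y_s)-2I(S;Y_s|S')\le n\log(1+s)-2I(S,S';Z').$$
We have $\mathrm E[X\cdot X']=n(1-m)$, $\mathrm E[X\cdot Z']=n\sqrt s\,m$ and $\mathrm E[X'\cdot Z']=0$. The vector $X-(1-m)X'$ has energy $nm(2-m)$, so its best scalar multiple estimates $Z'$ with error energy $n(1-sm/(2-m))$. Applying (F3) to $Z'$ completes the proof. ∎

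### B. Linearity in the Noise

Given $S$, expand the estimate in Hermite polynomials of the noise:
$$\hat S_s=\mu_s+B_sZ_s+R_s,\qquad B_s=\mathrm E[\hat S_sZ_s^T|S].$$
The remainder $R_s$ contains the terms of degree at least two, and $\nu(s)=\|B_s\|_2^2+\|R_s\|_2^2$.

**Lemma 2.** *Let $t<s$, with $a=\sqrt{t/s}$ bounded away from $0$ and $1$, and let $\nu(t),\nu(s)>0$. Suppose*
$$u(t)-\mathrm E[\mu_t\cdot\mu_s]\ge(1-o(1))\,a\sqrt{\nu(t)\nu(s)}. \tag{7}$$
*Then $\|R_t\|_2^2=o(\nu(t))$, $\|R_s\|_2^2=o(\nu(s))$, and*
$$\bigl\|B_t/\sqrt{\nu(t)}-B_s/\sqrt{\nu(s)}\bigr\|_2\to0,\qquad \operatorname{mmse}(B_t|Y_s)=o(\nu(t)).$$

*Proof.* Realize $Y_t=aY_s+\sqrt{1-a^2}\,\Xi$, with $\Xi$ an independent standard Gaussian. Then $u(t)=\mathrm E[\hat S_t\cdot\hat S_s]$. The two noises have correlation $a$, so Hermite terms of degree $d$ are correlated with the factor $a^d$. Therefore
$$u(t)-\mathrm E[\mu_t\cdot\mu_s]\le a\,\mathrm E\langle B_t,B_s\rangle+a^2\|R_t\|_2\|R_s\|_2 .$$
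Put $\beta_s=B_s/\sqrt{\nu(s)}$ and $\rho_s=\|R_s\|_2/\sqrt{\nu(s)}$, and likewise for $t$. Then (7) gives
$$1-o(1)\le1-\tfrac12\|\beta_t-\beta_s\|_2^2-\tfrac12(1-a)(\rho_t^2+\rho_s^2).$$
This proves all but the last claim. For the last, $\hat S_t$ is a function of $(Y_s,\Xi)$, so
$$\mathrm E[\hat S_t\Xi^T|Y_s]=\mathrm E[\hat S_t\Xi^T|S,Z_s]=\sqrt{1-a^2}\,B_t+\mathrm E[R_t\Xi^T|S,Z_s].$$
The final term has energy at most $\|R_t\|_2^2$ by Bessel's inequality. ∎

### C. Information in a Decodable Key

The next lemma shows that if a code remains close to capacity at SNR $2s$, then a key that is almost known to the receiver at SNR $s$ carries little information.

**Lemma 3.** *Let $(U,V)$ be a key, and put $\iota=\frac2nI(S;V|U)$ and $\iota'=\frac2nI(S;V|U,Y_s)$. Then*
$$e^{\iota}\le2e^{\iota'}\Phi_U(s)-\Phi_U(2s).$$

*Proof.* The function $\exp(\frac2nI(S;V,Y_t|U))=e^\iota\Phi_{U,V}(t)$ is concave in $t$ by (F1). Its values at $0$ and $s$ are $e^\iota$ and $e^{\iota'}\Phi_U(s)$, and its value at $2s$ is at least $\Phi_U(2s)$. ∎

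## V. Three Transmit Antennas

In this section $b=1$, so $k=n$. Fix $s_0>0$. For $s\ge s_0$ write $\sigma=1/(1+s)$, and note that $s\sigma$ is bounded away from zero. Every single-antenna code satisfies $m(s)\le\sigma\le D(s)$, and uncoded transmission makes both inequalities tight. We first show that near-equality forces a code to be nearly affine. We then show that this cannot happen in all directions of $\mathbb C^3$.

### A. Codes That Resemble Uncoded Transmission

**Proposition 1.** *Consider a sequence of single-antenna codes and SNRs $s\ge s_0$ with $D(s)-m(s)=o(\sigma)$. Let $U=\sqrt sS+\Xi_0$, with $\Xi_0$ an independent standard Gaussian. Then $\Phi_U(s)=1+s\sigma+o(1)$. Moreover, there is a key $V$, generated from $(S,U)$, with $I(S;V|U)=o(n)$ and*

*(a) $\|S-FX-\kappa\|_2^2=o(n\sigma)$ for a matrix $F$ and a vector $\kappa$ that are functions of $(U,V)$;*

*(b) $\operatorname{mmse}(X|U,V)\le(1+o(1))n\sigma$.*

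*Proof. Step 1: the form of the estimate.* Both $D=D(s)$ and $m(s)$ equal $\sigma+o(\sigma)$. Lemma 1 gives $1-v(s)/n\ge(1+2s)\sigma^2-o(\sigma)$, so $\nu(s)\ge ns\sigma^2-o(n\sigma)$.

Write $\mu_s=(1-D)S+e_s$. Then $\mathrm E[e_s\cdot S]=0$, and
$$\|e_s\|_2^2+\nu(s)=nD(1-D)=ns\sigma^2+o(n\sigma).$$
It follows that
$$\nu(s)\sim ns\sigma^2,\qquad \|e_s\|_2^2=o(n\sigma). \tag{8}$$

*Step 2: higher SNRs.* For a fixed integer $q$, observing $Y_{qs}$ is equivalent to observing $q$ outputs at SNR $s$ with independent noises. Average the $q$ estimates and divide by $1-D$. The result is $S$ plus an error that is orthogonal to $S$ and, by (8), has energy $(1+o(1))n/(qs)$. The best scalar multiple of this estimate has distortion $(1+o(1))/(1+qs)$. Together with (F3), this gives
$$D(qs)\sim\frac1{1+qs},\qquad \Phi(qs)\sim1+qs. \tag{9}$$
By concavity, $\Phi'(2s)\ge(\Phi(3s)-\Phi(2s))/s=1-o(1)$, so $m(2s)\sim1/(1+2s)$. Thus the hypothesis, and with it (8), also holds with $2s$ in place of $s$.

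*Step 3: linearity.* By (8) and (9),
$$u(s)-\mathrm E[\mu_s\cdot\mu_{2s}]=n(1-D)D(2s)-\mathrm E[e_s\cdot e_{2s}]\sim\frac{ns\sigma}{1+2s}\sim\sqrt{\nu(s)\nu(2s)/2}.$$
So Lemma 2 applies to the pair $(s,2s)$. With $O=B_s/(\sqrt s\,\sigma)$, it yields
$$\|\hat S_s-(1-D)S-\sqrt s\,\sigma OZ_s\|_2^2=o(n\sigma),\qquad \operatorname{mmse}(O|Y_{2s})=o(n). \tag{10}$$

*Step 4: conditioning on $U$.* The chain rule gives $\Phi_U(t)=\sigma\Phi(t)\exp(\frac2nI(S;U|Y_t))$. Bound the last factor below by the conditional entropy power inequality, and above by the Gaussian bound on entropy:
$$\sigma(\Phi(t)+s)\le\Phi_U(t)\le\sigma\Phi(t)(1+sD(t)).$$
By (9),
$$\Phi_U(t)=1+t\sigma+o(1) \tag{11}$$
for $t=s,2s,4s$. Since $\Phi_U$ is concave and $\Phi_U(0)=1$, (11) also holds uniformly on $[0,s]$. Lemma 3 at SNR $2s$ now shows that, for any key $V$,
$$I(S;V|U,Y_{2s})=o(n)\quad\Longrightarrow\quad I(S;V|U)=o(n). \tag{12}$$

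*Step 5: the key.* Let $\Xi_1,\Xi_2$ be further independent standard Gaussians, and put $V_1=O+\Xi_1$. By (10), (F2) and (12), $I(S;V_1|U)=o(n)$. By (F2) again, $\hat O=\mathrm E[O|U,V_1]$ satisfies $\|O-\hat O\|_2^2=o(n)$.

Since $Z_s$ is independent of $(S,U,V_1)$, we may replace $O$ by $\hat O$ in the first relation of (10). Substituting $Z_s=Y_s-\sqrt sX$ then shows that
$$\xi=(1-D)S-s\sigma\hat OX$$
differs from a function of $(Y_s,U,V_1)$ by an error of energy $o(n\sigma)$. Because $Y_s$ is a degraded version of $Y_{2s}$, we get $\operatorname{mmse}(\xi|Y_{2s},U,V_1)=o(n\sigma)$.

Put $V_2=\xi/\sqrt\sigma+\Xi_2$. By (F2) and (12), $I(S;V_1,V_2|U)=o(n)$. Hence $\operatorname{mmse}(\xi|U,V_1,V_2)=o(n\sigma)$ by (F2). Dividing $\xi$ by $1-D$ proves (a).

Finally, let $V_3$ be a channel output at SNR $\epsilon s$ with its own independent noise. Let $\epsilon\to0$ so slowly that the error in (11) is $o(\epsilon)$. Since $m_U$ is nonincreasing,
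$$\epsilon s\,m_U(\epsilon s)\le\log\Phi_U(\epsilon s)\le(1+o(1))\epsilon s\sigma .$$
This proves (b), and also that $I(S;V_3|U)=o(n)$. Take $V=(V_1,V_2,V_3)$. ∎

### B. The Obstruction

Let $D_\theta$, $m_\theta$ and $\Phi_\theta$ refer to the single-antenna code $X_\theta$. Put $\bar D=\mathrm E_\theta D_\theta$ and $\bar m=\mathrm E_\theta m_\theta$.

**Proposition 2.** *There is a $\delta\in(0,1]$, depending only on $s_0$, such that every isotropic code with $b=1$ and $L\ge3$ satisfies*
$$\bar D(s)-\bar m(s)\ge\frac{2\delta}{1+s}\qquad\text{for all }s\ge s_0 .$$

*Proof.* Otherwise there is a sequence of codes and SNRs, with $L$ possibly varying, along which $\bar D(s)-\bar m(s)=o(\sigma)$. Draw a uniformly random orthonormal triple $(a_1,a_2,a_3)$ in $\mathbb C^L$. Each of the nine directions
$$a_l,\qquad (a_l+a_{l'})/\sqrt2,\qquad (a_l+ia_{l'})/\sqrt2\qquad(l<l')$$
is uniformly distributed. Since $D_\theta\ge m_\theta$, we can fix a triple for which $D_\theta(s)-m_\theta(s)=o(\sigma)$ in all nine directions.

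Apply Proposition 1 in these directions, with the same $U$ and with keys that are conditionally independent given $(S,U)$. Let $W$ consist of $U$ and the nine keys. Then $I(S;W|U)=o(n)$. Write $\sigma\Sigma_S$ and $\sigma\Sigma_\theta$ for the real covariance matrices of $S$ and $X_\theta$ given $W$.

*The covariances are nearly white.* Given $U$, the source is Gaussian with covariance $\sigma\mathbf I$. Hence $\mathrm E\operatorname{tr}\Sigma_S\le n$ and $\mathrm E\log\det\Sigma_S\ge-o(n)$. In each of the nine directions, Proposition 1 gives $\mathrm E\operatorname{tr}\Sigma_\theta\le n+o(n)$ and
$$\mathrm E\log\det(\mathbf I+s\sigma\Sigma_\theta)\ge2I(S;Y_s|W)\ge n\log(1+s\sigma)-o(n).$$
For $|x-1|\ge\eta$, both $\log x$ and $\log(1+s\sigma x)$ lie below their tangents at $x=1$ by at least $c_\eta|x-1|$, where $c_\eta>0$ depends only on $\eta$ and $s_0$. Applying this to the eigenvalues, and then letting $\eta\to0$, gives
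$$\mathrm E\|\Sigma_S-\mathbf I\|_*=o(n),\qquad \mathrm E\|\Sigma_\theta-\mathbf I\|_*=o(n). \tag{13}$$

*The inputs are nearly affine in the source.* Write the conditional cross-covariance of $X_\theta$ and $S$ as $\sigma\Sigma_\theta^{1/2}Q\Sigma_S^{1/2}$, where $Q$ is the canonical correlation matrix and $\|Q\|_{\rm op}\le1$. Given $W$, the best affine predictions of $S$ from $X_\theta$ and of $X_\theta$ from $S$ have the respective errors
$$\sigma\operatorname{tr}[\Sigma_S(\mathbf I-Q^TQ)],\qquad \sigma\operatorname{tr}[\Sigma_\theta(\mathbf I-QQ^T)].$$
By (13), both have expectation $\sigma(n-\|Q\|_2^2)+o(n\sigma)$. The first expectation is $o(n\sigma)$ by Proposition 1(a). Hence so is the second.

*Rank.* Stack $X_{a_1},X_{a_2},X_{a_3}$ into a vector in $\mathbb C^{3N}$, and let $\sigma\Gamma$ be its Hermitian covariance given $W$. Regression on the $2N$ real coordinates of $S$ gives $\Gamma=\Gamma_1+\Gamma_2$, where both terms are positive semidefinite,
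$$\operatorname{rank}\Gamma_1\le2N,\qquad \mathrm E\operatorname{tr}\Gamma_2=o(n).$$
On the other hand, the Hermitian covariance of $X_\theta$ is $\sigma J\Sigma_\theta J^*$, where $J=[\mathbf I_N,\ i\mathbf I_N]$ and $JJ^*=2\mathbf I$. The nine directions determine all blocks of $\Gamma$ by polarization, so (13) gives $\mathrm E\|\Gamma-2\mathbf I_{3N}\|_*=o(n)$. Taking the trace over the kernel of $\Gamma_1$, whose dimension is at least $N$, yields $2N\le o(n)$. This is a contradiction. ∎

## VI. Rayleigh Fading with Many Transmit Antennas

We now prove the first inequality in (5). Take $\delta$ from Proposition 2 with $s_0=P_0/2$. For an isotropic code, let $\bar\Phi=\exp(\mathrm E_\theta\log\Phi_\theta)$. This function is concave and satisfies
$$\bar\Phi'=\bar m\bar\Phi,\qquad \bar D(s)\ge1/\bar\Phi(s)\ge1/(1+s).$$
The code's expected distortion exceeds $\mathcal D_{\rm rx}$ by $\mathrm E[g(\gamma P)]$, where $g(s)=\bar D(s)-1/(1+s)\ge0$.

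Put $x=\frac12\sqrt{\log L/L}<\frac12$ and $s_*=(1-x)P$. It suffices to show that $(1+P)\mathrm E[g(\gamma P)]$ is at least a constant times $x$. By Proposition 2, one of two cases holds at $s_*$.

*Case 1: $\bar m(s_*)\le(1-\delta)/(1+s_*)$.* Here the code is partly decoded below the typical SNR, and it wastes capacity above. We have $\bar\Phi'(s_*)\le1-\delta$, so concavity gives $\bar\Phi(s)\le1+s-\delta(s-s_*)$ for $s\ge s_*$. Therefore
$$\mathrm E[g(\gamma P)]\ge\frac{\delta xP}{(1+2P)^2}\Pr\{1\le\gamma\le2\}.$$
The probability is positive for each $L$ and tends to $1/2$. Also $P(1+P)/(1+2P)^2$ is bounded below for $P\ge P_0$. This settles the case.

*Case 2: $\bar D(s_*)\ge(1+\delta)/(1+s_*)$.* Here the code performs poorly in a moderate fade. Since $\bar D$ is nonincreasing, $g(s)\ge\delta/(2(1+P))$ for $(1-\delta/4)s_*\le s\le s_*$. Therefore
$$(1+P)\mathrm E[g(\gamma P)]\ge\frac\delta2\,p_L,\qquad p_L=\Pr\{(1-\delta/4)(1-x)\le\gamma\le1-x\}.$$
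By Stirling's formula, $f_L(\gamma)\ge(\sqrt L/e)\,e^{-L(1-\gamma)^2}$ on $[\frac12,1]$. For large $L$, integrating over $[1-x-L^{-1/2},\,1-x]$ gives $p_L\ge L^{-1/4-o(1)}$, which exceeds $x$. Since $p_L>0$ for every $L$, the ratio $p_L/x$ is bounded below. This proves Theorem 1. ∎

## VII. Low SNR

Fix $L$ and $b$. For a single-antenna code let $\Delta(s)=ns-u(s)\ge0$. The expected distortion of an isotropic code is
$$1-bP+\mathrm E[\Delta_\theta(\gamma P)]/k .$$
To prove (6), it suffices to consider sequences of codes with $P\to0$ and $\mathrm E[\Delta_\theta(\gamma P)]=O(nP^2)$. We will make these codes nearly linear using a key with information $o(nP^2)$, which is too little to affect the second-order term.

### A. A Second-Order Bound

**Lemma 4.** *Let $s=O(P)$, let $V$ be a key with $I(S;V)=o(nP^2)$, and put $\hat S^+=\mathrm E[S|Y_s,V]$. Let $T,T'$ be positive semidefinite functions of $V$ with operator norms $O(P)$. Then*
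$$\Delta(s)\ge\mathrm E[\hat S^+\cdot T\hat S^+]+s\,\mathrm E[X\cdot T'X]-\tfrac12\|T\|_2^2-\tfrac12\|T'\|_2^2-o(nP^2). \tag{14}$$
*If $H$ is an $n\times k$ function of $V$ with bounded operator norm, and $G=H^TH$, then*
$$\Delta(s)\ge s^2\bigl(4\,\mathrm E[X\cdot HGS]-3\|G\|_2^2\bigr)-o(nP^2). \tag{15}$$
*The error terms depend only on the stated bounds.*

*Proof.* Bound the entropy of $S$ given $(Y_s,V)$ by its cross-entropy with $\mathcal N(\hat S^+,(\mathbf I+T)^{-1})$. This gives
$$2I(S;Y_s,V)\ge u(s)+\mathrm E[\hat S^+\cdot T\hat S^+]-\mathrm E[S\cdot TS]+\mathrm E\log\det(\mathbf I+T).$$
Bound the entropy of $Y_s$ given $V$ by its cross-entropy with $\mathcal N(0,(\mathbf I-T')^{-1})$. This gives
$$2I(S;Y_s|V)\le ns-s\,\mathrm E[X\cdot T'X]-\mathrm E\operatorname{tr}T'-\mathrm E\log\det(\mathbf I-T').$$
The left sides differ by $o(nP^2)$. By (F4) applied to $T^{1/2}$, we have $\mathrm E[S\cdot TS]\le\mathrm E\operatorname{tr}T+o(nP^2)$. Expanding both logarithms to second order proves (14).

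Now take $T=sG$ and $T'=sHH^T$, and write $\chi=\mathrm E[X\cdot HGS]$. The vector $\zeta=\sqrt sHH^TY_s$ is a function of $(Y_s,V)$, so
$$\|H\hat S^+\|_2^2\ge2\,\mathrm E[HS\cdot\zeta]-\|\zeta\|_2^2=s(2\chi-\|G\|_2^2)-O(nP^2).$$
Similarly, using (F4),
$$\|H^TX\|_2^2\ge2\chi-\|GS\|_2^2\ge2\chi-\|G\|_2^2-o(n).$$
Substituting these in (14) proves (15). ∎

### B. Reduction to Linear Codes

**Proposition 3.** *Suppose a sequence of single-antenna codes has $P\to0$ and $\mathrm E[\Delta(\gamma P)]=O(nP^2)$. Then there are a constant $C_1$, a key $V$ with $I(S;V)=o(nP^2)$, and an $n\times k$ matrix $A=A(V)$ with $\|A\|_2^2\sim n$, for which the following holds. Let $V^+$ be any key that includes $V$ and has $I(S;V^+)=o(nP^2)$.*

*(a) Uniformly over matrices $T=T(V^+)$ with a fixed bound on the operator norm,*
$$\mathrm E[X\cdot TS]=\mathrm E\langle A,T\rangle+o(n).$$

*(b) For every orthogonal projection $\Pi=\Pi(V^+)$ and every fixed $M>0$,*
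$$\|A\Pi\|_2^2\le C_1n/M+(M/2)\,\mathrm E\operatorname{rank}\Pi+o(n).$$

*Proof.* For every fixed $\gamma>0$ we have $u(\gamma P)\sim n\gamma P$. Indeed, if $u(\gamma P)\le(1-\eta)n\gamma P$ along a subsequence, then monotonicity of $u$ gives $\Delta(\gamma'P)\ge\eta n\gamma P/2$ for all $\gamma'\in[(1-\eta/2)\gamma,\gamma]$, contrary to the hypothesis.

The hypothesis also provides $s_1\in[P,2P]$ with $\Delta(s_1)\le C_1nP^2$. Since $\Phi\ge1+u/n$ and $\Phi$ is concave,
$$\Phi(s)\ge1+s-C_1sP\qquad(0\le s\le s_1). \tag{16}$$
Moreover, $\Phi'(2P)\ge(\Phi(3P)-\Phi(2P))/P\to1$, so $m(s)\to1$ uniformly for $s\le2P$. In this range Lemma 1 gives $v(s)\le2ns(1-m(s))=o(ns)$.

Fix $\tau\in(0,\frac12]$. At each of the SNRs $\tau P/2$, $\tau P$ and $s_1$, we now have $u(s)\sim\nu(s)\sim ns$. Thus (7) holds for the pairs $(\tau P/2,\,s_1)$ and $(\tau P/2,\,\tau P)$. With $O=B_{s_1}/\sqrt{s_1}$, Lemma 2 yields
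$$\|O\|_2^2\sim n,\qquad\|\hat S_{s_1}-\sqrt{s_1}\,OZ_{s_1}\|_2^2=o(nP),\qquad\operatorname{mmse}(O|Y_{\tau P})=o(n).$$

Put $V=\tau^{1/4}P\,O+\Xi$, with $\Xi$ an independent standard Gaussian matrix. By (F2), $I(S;V|Y_{\tau P})=o(nP^2)$. Apply Lemma 3 at $s=\tau P$ with no $U$, and use (16) and then (F2):
$$I(S;V)\le(C_1\tau+o(1))nP^2,\qquad \operatorname{mmse}(O|V)\le(2C_1\sqrt\tau+o(1))n .$$
Let $\tau\to0$ sufficiently slowly, and set $A=\mathrm E[O|V]^T$. Then $I(S;V)=o(nP^2)$ and $\|O-A^T\|_2^2=o(n)$.

Write $Y=Y_{s_1}$, $Z=Z_{s_1}$ and $\hat S^+=\mathrm E[S|Y,V^+]$. By (F3), $\|\hat S^+\|_2^2\le ns_1+o(nP^2)$, so $\|\hat S^+-\hat S_{s_1}\|_2^2=O(nP^2)$. Hence
$$\|\hat S^+-\sqrt{s_1}A^TZ\|_2^2=o(nP). \tag{17}$$

For (a), use (17) and the independence of $Z$ from $(S,V^+)$:
$$\sqrt{s_1}\,\mathrm E[X\cdot TS]=\mathrm E[Y\cdot T\hat S^+]=\mathrm E[Z\cdot T\hat S^+]+O(nP)=\sqrt{s_1}\,\mathrm E\langle A,T\rangle+o(n\sqrt P).$$

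For (b), apply (14) at $s_1$ with the key $V^+$, $T=MP\,\Pi$ and $T'=0$. By (17),
$$C_1nP^2\ge MPs_1\|A\Pi\|_2^2-\tfrac12M^2P^2\,\mathrm E\operatorname{rank}\Pi-o(nP^2).$$
Since $s_1\ge P$, this is the claim. ∎

### C. Linear Codes

Identify a real $n\times k$ matrix with a real-linear map $\mathbb R^k\to\mathbb C^N$, so that it can be multiplied by complex scalars.

**Lemma 5.** *For real $n\times k$ matrices $H_1,\dots,H_L$, put $H_\theta=\sum_l\theta_lH_l$, $G_\theta=H_\theta^TH_\theta$ and $\alpha=\frac1L\sum_l\|H_l\|^2$. Then*
$$\mathrm E[\gamma^2]\;\mathrm E_\theta\|G_\theta\|^2\ge\alpha^2\max\Bigl\{\frac{1+1/L}{\min(k,n)},\ \frac1{2k}+\frac1n\Bigr\}.$$

*Proof.* The first bound follows from $\operatorname{rank}G_\theta\le\min(k,n)$, $\mathrm E_\theta\operatorname{tr}G_\theta=\alpha$ and the Cauchy–Schwarz inequality.

For the second, let $\tilde H_l$ be the complex $N\times k$ matrix of $H_l$. The vector $\omega=\sqrt\gamma\,\theta$ has independent $\mathcal{CN}(0,1/L)$ entries. With
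$$\mathcal K=\Bigl(\sum_l\omega_l\tilde H_l\Bigr)^*\Bigl(\sum_l\omega_l\tilde H_l\Bigr),$$
we have $\gamma G_\theta=(\mathcal K+\bar{\mathcal K})/2$. Both $\mathcal K$ and $\bar{\mathcal K}$ are positive semidefinite, so $\operatorname{tr}\mathcal K\bar{\mathcal K}\ge0$ and $\gamma^2\|G_\theta\|^2\ge\frac12\operatorname{tr}\mathcal K^2$. The Gaussian fourth-moment formula gives
$$\mathrm E\operatorname{tr}\mathcal K^2=\frac1{L^2}\Bigl(\Bigl\|\sum_l\tilde H_l^*\tilde H_l\Bigr\|^2+\Bigl\|\sum_l\tilde H_l\tilde H_l^*\Bigr\|^2\Bigr)\ge\alpha^2\Bigl(\frac1k+\frac1N\Bigr),$$
because the two sums have trace $L\alpha$ and sizes $k$ and $N=n/2$. ∎

### D. Proof of Theorem 2

By averaging over orthonormal bases of $\mathbb C^L$, we can choose coordinates in which each of $X_1,\dots,X_L$ satisfies the hypothesis of Proposition 3. We obtain matrices $A_l$, a common constant $C_1$, and keys $V_l$, which we take conditionally independent given $S$. The joint key $V=(V_1,\dots,V_L)$ has $I(S;V)=o(nP^2)$.

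Fix $M$. Let $\Pi$ project onto the span of all right singular vectors of $A_1,\dots,A_L$ whose singular values exceed $M$. Then $\mathrm E\operatorname{rank}\Pi\le(L+o(1))n/M^2$. Put $H_l=A_l(\mathbf I-\Pi)$, and use the notation of Lemma 5. We have $\|H_\theta\|_{\rm op}\le\sqrt L\,M$, and Proposition 3(b) gives
$$\mathrm E\alpha\ge n\bigl(1-(C_1+L)/M-o(1)\bigr). \tag{18}$$

Apply Proposition 3(a) to each $X_l$ with $T=\bar\theta_lH_\theta G_\theta$, and sum over $l$. Since $H_\theta G_\theta\Pi=0$,
$$\mathrm E[X_\theta\cdot H_\theta G_\theta S]=\mathrm E\langle H_\theta,H_\theta G_\theta\rangle+o(n)=\|G_\theta\|_2^2+o(n).$$
Then (15) gives
$$\Delta_\theta(\gamma P)\ge\gamma^2P^2\|G_\theta\|_2^2-o(nP^2),$$
uniformly in $\theta$ and in $\gamma\le\gamma_{\max}$, for any fixed $\gamma_{\max}$.

Average over $\theta$ and $\gamma$, using $\Delta_\theta\ge0$ for $\gamma>\gamma_{\max}$. Apply Lemma 5 for each value of $V$, followed by Jensen's inequality and (18). Letting $P\to0$, and then $\gamma_{\max},M\to\infty$, we obtain
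$$\liminf\frac{\mathrm E[\Delta_\theta(\gamma P)]}{kP^2}\ge\max\Bigl\{\max(b,b^2)\Bigl(1+\frac1L\Bigr),\ b+\frac{b^2}2\Bigr\}.$$
For $b<2$ the second entry equals $\max(b,b^2)(1+1/\Lambda(b))$, and for $b\ge2$ it is smaller than the first. This proves (6), and (4) gives the cases of equality. ∎

## VIII. Conclusions

The equivalence of transmit and receive diversity under layered broadcast coding does not extend to optimal codes once there are three antennas. At bandwidth ratio one, and at SNRs bounded away from zero, the fading penalty decays as $1/L$ with receive antennas and as $\sqrt{\log L/L}$ with transmit antennas. Layered coding attains the second rate, and no source-channel code improves on its order. At the same bandwidth ratio and vanishing SNR, the analog Alamouti code on two of the antennas is optimal through second order for every fixed $L\ge2$.

Two questions remain open. The constant $c$ in Theorem 1 comes from an argument by contradiction and is not explicit, so we do not identify the coefficient of $\sqrt{\log L/L}$. We also do not determine whether (6) is tight for all $L$ when $b<2$ and $\Lambda(b)$ is not an even integer.
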